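\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Consistency of Distributed Two-Sample Testing with the Integrated Transportation Distance: A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the power theorem of Chen and Lin for the distributed permutation test based on the Integrated Transportation Distance (ITD). The entries of a randomly permuted pooled sample are negatively correlated, so one rounding estimate controls both the observed and the permuted empirical measures. One application of Markov's inequality then bounds the Type II error, for any number of clients and any number of permutations. No concentration inequality, duality or quoted convergence rate is used. For a fixed number of clients the theorem is obtained as stated, and with second moments in place of densities and fourth moments. The number of clients may also grow at any rate, either when clients are sampled from a population or when the ITD stays away from zero and the average fourth moment stays bounded. Two examples show that the statement for a growing number of clients is false if the client laws are left unrestricted.
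\end{abstract}

\noindent\textbf{Keywords:} Two-sample Test $\cdot$ Permutation Test $\cdot$ Wasserstein Distance $\cdot$ Distributed Learning

\section{Introduction}

Suppose that independent samples of sizes $m$ and $n$ are drawn from probability measures $\mu$ and $\nu$ on $\Rb^d$. A two-sample test rejects the hypothesis $\mu=\nu$ when a statistic reaches a critical value. It is consistent if, for $\mu\ne\nu$, the probability of rejection tends to one as $m,n\to\infty$. A permutation test finds its critical value by pooling the observations and splitting them again at random. The difficulty in proving consistency lies with this critical value: it is random, and under the alternative the permuted observations are dependent.

\subsection{The power theorem for distributed devices}

Chen and Lin \cite{CL} consider $K$ clients, the $k$th of which holds samples from laws $P^k$ and $Q^k$, and test
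\[
H_0:\ P^k=Q^k\ \text{for every }k\qquad\text{against}\qquad H_1:\ P^k\neq Q^k\ \text{for some }k.
\]
Their statistic $\widehat{\mathrm{ITD}}^2$ averages the clients' squared empirical Wasserstein distances, and their critical value $c_{1-\alpha}^{m,n,K}$ comes from permutations within each client. Their main result \cite[Thm 6]{CL} asserts that, for equally weighted clients whose laws have densities and finite fourth moments,
\begin{equation}\label{eq:goal}
\lim_{m,n\to\infty}\Pb\Big(\widehat{\mathrm{ITD}}^2\ge c_{1-\alpha}^{m,n,K}\Big)=1\qquad\text{under }H_1,
\end{equation}
both for fixed $K$ and for $K\to\infty$.

We derive \eqref{eq:goal} from one finite-sample inequality, Theorem \ref{thm:bound}. If the test fails to reject, then some empirical measures, observed or permuted, must be far from their means. Lemmas \ref{lem:round} and \ref{lem:perm} show that all these distances have small expectation, and Markov's inequality finishes the proof.

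For fixed $K$ this proves the assertion under weaker hypotheses. For $K\to\infty$ the assertion needs an interpretation, because it does not say how the laws vary with $k$, and with no restriction it is false (Section \ref{s:examples}). The text of \cite{CL} suggests two readings, and we prove \eqref{eq:goal} under each, with no limit on the growth of $K$. In the first, the clients are sampled from a population, as in \cite[Sec.~3]{CL}. In the second, the squared ITD is at least a constant $\delta>0$, a premise invoked just before \cite[Thm 6]{CL}, and the fourth moments are bounded on average over the clients.

\subsection{Relevant work}

The ITD is due to Lin and Ruszczy\'nski \cite{LR}. The arXiv text of \cite{CL} prints no proof of \eqref{eq:goal}. It attributes the result to a McDiarmid-type bound \cite[Thm 5]{CL}, which assumes bounded supports and concerns only the unpermuted statistic. We know of no complete proof elsewhere. The closest power analyses for transport statistics treat a single client. Tran and Schreuder \cite{TS} handle the sliced Wasserstein distance with a bounded-differences inequality for permutations and an optimal matching bound. Maillard and Saumard \cite[Cor.~26]{MS} handle $W_1$ through concentration inequalities for the exchangeable bootstrap. For many clients, de la Concha \cite{dlC} obtains separation rates for bounded kernel statistics. These works aim at sharp rates, which we do not pursue.

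Our ingredients are classical. Lemma \ref{lem:round} is a one-scale version of the partition argument of Dudley \cite{Du}; see also \cite{BLG}. Fournier and Guillin \cite{FG} point out that such arguments need only covariance bounds for indicators. The comparison of a permuted sample with a sample from the mixture law appears in Chung and Romano \cite{CR}, and negative dependence under random permutation is well known \cite{JP}. Permutation quantiles are controlled by two moments in \cite{KBW,DDM}, and an unconditional first moment of a different permuted statistic is bounded in \cite[Lemma 4.10]{EFS}. Consistency with finitely many permutations is studied in \cite{Do,KS}. The contribution here is the combination, in which one estimate serves both the statistic and its critical value, and no variance or tail bound for a transportation cost is needed.

\section{The Optimal Transport Distance and Empirical Measures}

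The dimension $d$ is fixed, $\|\cdot\|$ is the Euclidean norm, and $\Pc_2(\Rb^d)$ is the set of probability measures on $\Rb^d$ with finite second moment.

\begin{definition}
For $\mu,\nu\in\Pc_2(\Rb^d)$, let $W_2^2(\mu,\nu)$ be the infimum of $\Eb\|X-Y\|^2$ over all pairs with $X\sim\mu$ and $Y\sim\nu$.
\end{definition}

The only fact about optimal transport that we quote is that $W_2$ is a metric on $\Pc_2(\Rb^d)$ \cite[Ch.~6]{Vi}. We combine its triangle inequality with $(a_1+\dots+a_j)^2\le j(a_1^2+\dots+a_j^2)$ for $j=2,3$.

Given the sample sizes $m$ and $n$, put
\[
\ell=\min(m,n),\qquad L=\ell^{1/(2d+8)},\qquad C_d=d+3^{d/2},\qquad
r(\mu)=\frac{C_d}{L^2}+\int_{\|z\|>L}\|z\|^2\,\mu(\D z).
\]
The error term $r(\mu)$ is affine in $\mu$. For each $\mu\in\Pc_2(\Rb^d)$ it tends to zero as $\ell\to\infty$, by dominated convergence. The next lemma shows that it bounds the error of an empirical measure whenever the sample points do not attract one another.

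\begin{lemma}\label{lem:round}
Let $s\ge\ell$, and let $\bz_1,\dots,\bz_s$ be random vectors, each with law $\mu\in\Pc_2(\Rb^d)$, such that
\begin{equation}\label{eq:neg}
\Pb(\bz_i\in A,\ \bz_j\in A)\le\mu(A)^2\qquad\text{for all $i\ne j$ and all Borel sets $A$.}
\end{equation}
Then $\mu_s=\frac1s\sum_{i=1}^s\delta_{\bz_i}$ satisfies $\Eb\,W_2^2(\mu_s,\mu)\le 6\,r(\mu)$.
\end{lemma}

\begin{proof}
If $\|z\|\le L$, obtain $q(z)$ by rounding each coordinate of $z$ toward zero to a multiple of $1/L$. If $\|z\|>L$, set $q(z)=0$. Then
\[
\|q(z)\|\le L,\qquad \|z-q(z)\|^2\le dL^{-2}+\|z\|^2\,\mathbf{1}\{\|z\|>L\},
\]
and $q$ has $J\le(2L^2+1)^d\le(3L^2)^d$ level sets $A_1,\dots,A_J$.

Move $\mu_s$ to $\mu$ in three steps: round $\mu_s$, move it to the rounded $\mu$, and undo the rounding. In the middle step leave the common mass in place. The remaining mass is $\frac12\sum_j|\mu_s(A_j)-\mu(A_j)|$, and it travels a distance of at most $2L$. Hence
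\[
W_2^2(\mu_s,\mu)\le 3\int\|z-q(z)\|^2\,(\mu_s+\mu)(\D z)+6L^2\sum_{j=1}^J|\mu_s(A_j)-\mu(A_j)|.
\]
Since $\Eb\mu_s=\mu$, the first term has expectation at most $6dL^{-2}+6\int_{\|z\|>L}\|z\|^2\mu(\D z)$. By \eqref{eq:neg}, $\operatorname{Var}\mu_s(A)\le\mu(A)/\ell$. The Cauchy--Schwarz inequality and $\sqrt\ell=L^{d+4}$ therefore give
\[
\sum_{j=1}^J\Eb|\mu_s(A_j)-\mu(A_j)|\le\sum_{j=1}^J\sqrt{\mu(A_j)/\ell}\le\sqrt{J/\ell}\le3^{d/2}L^{-4}.
\]
So the second term has expectation at most $6\cdot3^{d/2}L^{-2}$, and the two bounds add up to $6\,r(\mu)$.
\end{proof}

\section{The Integrated Transportation Distance Across Clients}

The quantity that the test must detect is an average of local transportation costs.

\begin{definition}
For laws $P^k,Q^k\in\Pc_2(\Rb^d)$ and positive weights $w_1,\dots,w_K$ with sum one, the squared ITD is
\[
\Delta=\sum_{k=1}^Kw_k\,W_2^2(P^k,Q^k).
\]
\end{definition}

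Thus $H_1$ holds exactly when $\Delta>0$. The population version, taken from \cite{LR} and \cite[Sec.~3]{CL}, is needed only for case (c) of Theorem \ref{thm:power}.

\begin{definition}\label{d:kernel}
Let $(\Xc,d_\Xc)$ be a Polish space with base point $u_0$, and let $\lambda$ be a probability measure on $\Xc$ with $\int d_\Xc(u,u_0)^2\lambda(\D u)<\infty$. A Markov kernel $P$ from $\Xc$ to $\Rb^d$ belongs to $\Qc_2(\Xc,\Rb^d)$ if $\int\|z\|^2P(\D z|u)\le C(1+d_\Xc(u,u_0)^2)$ for some $C$ and all $u$. For two such kernels,
\[
\Wc_2^\lambda(P,Q)^2=\int_\Xc W_2^2\big(P(\cdot|u),Q(\cdot|u)\big)\,\lambda(\D u).
\]
Kernels that agree $\lambda$-almost everywhere are identified.
\end{definition}

The growth condition puts the mixtures $\lambda\circ P=\int P(\cdot|u)\,\lambda(\D u)$ and $\lambda\circ Q$ in $\Pc_2(\Rb^d)$. Since $W_2^2(\mu,\nu)\le2\int\|z\|^2(\mu+\nu)(\D z)$, the distance $\Wc_2^\lambda(P,Q)$ is finite. It is positive exactly when $P\ne Q$.

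\section{The distributed two-sample test}

\subsection{The empirical statistic}

Client $k$ holds mutually independent observations $\bx_1^k,\dots,\bx_m^k\sim P^k$ and $\by_1^k,\dots,\by_n^k\sim Q^k$, with empirical measures $P_m^k$ and $Q_n^k$. The test statistic is
\[
T=\widehat{\mathrm{ITD}}^2=\sum_{k=1}^Kw_k\,W_2^2(P_m^k,Q_n^k).
\]

\subsection{Permuted samples and the critical value}

Fix $\alpha\in(0,1)$. The procedure of \cite[Sec.~4.3]{CL} is as follows. All its random choices are independent of each other and of the data.
\begin{enumerate}
\item Client $k$ reorders its $m+n$ pooled observations by a uniform random permutation $\pi$. It forms the empirical measures $P_m^{\pi,k}$ of the first $m$ and $Q_n^{\pi,k}$ of the last $n$, and reports $W_2^2(P_m^{\pi,k},Q_n^{\pi,k})$. It does this $B_k\ge1$ times.
\item For $b=1,\dots,B$, the server picks one reported value at random from each client. The sum of these values with weights $w_k$ is the replicate $T_b$.
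\item The test rejects $H_0$ if $T\ge c$, where
\[
c=c_{1-\alpha}^{m,n,K}=\inf\big\{t\in\Rb:\ \#\{b:T_b<t\}\ge(1-\alpha)B\big\}.
\]
\end{enumerate}
This infimum is written as a minimum in \cite{CL}, although it is not attained. We bound $\Pb(T\le c)$, so the treatment of ties will not matter.

The number $c$ is the $\lceil(1-\alpha)B\rceil$-th smallest replicate. Hence more than $\alpha B$ replicates are at least $c$. All replicates are nonnegative, so
\begin{equation}\label{eq:quantile}
\alpha c\le\overline T:=\frac1B\sum_{b=1}^BT_b .
\end{equation}

The next lemma says that a permuted sample meets the hypothesis of Lemma \ref{lem:round}, even under the alternative. Its probabilities are taken over the data and the permutation together.

\begin{lemma}\label{lem:perm}
Let $\bz_1,\dots,\bz_N$, with $N=m+n$, be the pooled observations of client $k$, and let $\pi$ be an independent uniform permutation. Then $\bz_{\pi(1)},\dots,\bz_{\pi(N)}$ each have law $G^k=(mP^k+nQ^k)/N$ and satisfy \eqref{eq:neg} with $\mu=G^k$.
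\end{lemma}

\begin{proof}
The numbers $p_a=\Pb(\bz_a\in A)$ have average $p=G^k(A)$, so $\Pb(\bz_{\pi(i)}\in A)=p$ and $\sum_ap_a^2\ge Np^2$. For $i\ne j$,
\[
\Pb(\bz_{\pi(i)}\in A,\ \bz_{\pi(j)}\in A)=\frac{\sum_{a\ne a'}p_ap_{a'}}{N(N-1)}=\frac{N^2p^2-\sum_ap_a^2}{N(N-1)}\le p^2.\qedhere
\]
\end{proof}

\subsection{Theoretical properties}

The following theorem bounds the Type II error at every sample size. The numbers $B$ and $B_k$ do not appear in it, and the clients enter only through two averages.

\begin{theorem}\label{thm:bound}
Let $P^k,Q^k\in\Pc_2(\Rb^d)$ satisfy $H_1$, and put $\rho=\sum_{k=1}^Kw_k\,[r(P^k)+r(Q^k)]$. Then
\[
\Pb(T\le c)\le\frac{90\,\rho}{\alpha\,\Delta}.
\]
\end{theorem}

\begin{proof}
Let $R=\sum_kw_k\,[W_2^2(P_m^k,P^k)+W_2^2(Q_n^k,Q^k)]$. The triangle inequality along $P^k,P_m^k,Q_n^k,Q^k$ gives $\Delta\le3(R+T)$. By \eqref{eq:quantile},
\begin{equation}\label{eq:path}
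T\le c\quad\Longrightarrow\quad\Delta\le3\big(R+\overline T/\alpha\big).
\end{equation}
An i.i.d.\ sample satisfies \eqref{eq:neg}, so $\Eb R\le6\rho$ by Lemma \ref{lem:round}. The permutation that client $k$ contributes to $T_b$ is uniform and independent of the data. By Lemmas \ref{lem:round} and \ref{lem:perm},
\[
\Eb\,W_2^2(P_m^{\pi,k},Q_n^{\pi,k})\le2\,\Eb\,W_2^2(P_m^{\pi,k},G^k)+2\,\Eb\,W_2^2(Q_n^{\pi,k},G^k)\le24\,r(G^k).
\]
Since $r(G^k)\le r(P^k)+r(Q^k)$, it follows that $\Eb\overline T\le24\rho$. Markov's inequality applied to \eqref{eq:path} gives $\Pb(T\le c)\le3(6+24/\alpha)\rho/\Delta\le90\rho/(\alpha\Delta)$.
\end{proof}

The power theorem of Chen and Lin follows by letting the sample sizes grow.

\begin{theorem}\label{thm:power}
Let $w_k=1/K$, let $m,n\to\infty$ at arbitrary relative rates, and let $B,B_k\ge1$ be fixed or vary with $m,n$. Then
\[
\Pb\Big(\widehat{\mathrm{ITD}}^2>c_{1-\alpha}^{m,n,K}\Big)\longrightarrow1,
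\]
and so \eqref{eq:goal} holds, in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The number $K$ and the laws $P^k,Q^k\in\Pc_2(\Rb^d)$ are fixed, and $H_1$ holds.
\item The number $K$ and the laws vary arbitrarily with $m,n$, while $\Delta\ge\delta$ for a constant $\delta>0$ and the average $M=\frac1K\sum_k\int\|z\|^4(P^k+Q^k)(\D z)$ stays bounded.
\item The number $K$ tends to infinity at any rate, and $P^k=P(\cdot|u_k)$, $Q^k=Q(\cdot|u_k)$, where $\lambda$ and $P\ne Q$ are as in Definition \ref{d:kernel} and the clients $u_1,\dots,u_K$ are i.i.d.\ with law $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\Delta>0$ is fixed and $\rho\to0$, so Theorem \ref{thm:bound} applies directly.

(b) We have $\|z\|^2\le\|z\|^4/L^2$ when $\|z\|>L$. Hence $\rho\le(2C_d+M)/L^2$, and
\begin{equation}\label{eq:rate}
\Pb(T\le c)\le\frac{90\,(2C_d+M)}{\alpha\,\Delta}\,\min(m,n)^{-1/(d+4)},
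\end{equation}
which tends to zero.

(c) Put $D=\Wc_2^\lambda(P,Q)^2\in(0,\infty)$. Applying Theorem \ref{thm:bound} conditionally on the clients gives
\[
\Pb(T\le c)\le\Pb(\Delta<D/2)+\frac{180\,\Eb\rho}{\alpha D}.
\]
The first term tends to zero by the law of large numbers, since $\Delta$ is an average of $K$ i.i.d.\ variables with mean $D$. So does the second, since $\Eb\rho=r(\lambda\circ P)+r(\lambda\circ Q)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:rate} needs only $H_1$ and finite fourth moments. It therefore also covers weak signals and growing moments, as long as $(1+M)/\Delta=o(\ell^{1/(d+4)})$. For instance, if $M$ is bounded, a fixed difference at a single client is detected when $K=o(\ell^{1/(d+4)})$. We have not tried to optimize this exponent.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:bound} uses no independence between clients or between replicates. The latter point matters, because the server reuses reported values and the $T_b$ are in general dependent even given the data. The proof also allows unequal sample sizes $m_k,n_k$, with $\ell$ the smallest of them.
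\end{remark}

\section{Illustrations with Many Clients}\label{s:examples}

We now show that $H_1$, densities and finite fourth moments at each client do not by themselves imply \eqref{eq:goal} when $K\to\infty$. This is not part of the proof above. It explains why the growing-$K$ statement must be read with a condition such as (b) or (c). Take $d=1$, equal weights and independent clients, and write $U[a,b]$ for the uniform law on $[a,b]$.
\begin{enumerate}[label=\Alph*.]
\item Let $P^1=U[0,1]$ and $Q^1=U[1,2]$, and let $P^k=Q^k=U[0,1]$ for $k\ge2$. Here $M$ is bounded, but $\Delta=1/K$.
\item Let $P^k=U[0,1]$ and $Q^k=U[1,2]$ for odd $k$, and let $P^k=Q^k=U[0,k]$ for even $k$. Here $\Delta\ge1/2$, but $M$ is unbounded.
\end{enumerate}
In both models $H_1$ holds and every law has a density and compact support. The following theorem, proved in Appendix \ref{app}, shows that neither condition in Theorem \ref{thm:power}(b) can simply be deleted.

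\begin{theorem}\label{thm:counter}
Let $\alpha<1/2$, and let $m=n$ run through the even integers. In each of Models A and B there is a sequence $K=K_n\to\infty$ such that, for every choice of $B$ and $B_k$,
\[
\limsup_{n\to\infty}\Pb(T\ge c)\le\frac1{2(1-\alpha)}<1 .
\]
\end{theorem}

\section{Conclusion}

Consistency of the ITD permutation test is a first-moment fact. The critical value is at most $1/\alpha$ times the mean replicate, and a permuted sample obeys the same rounding bound as an independent one. That bound is affine in the underlying law, so it can be averaged over any number of different clients. The argument concerns power only and makes no claim about the level of the test. It leaves open the smallest $\Delta$ that the test can detect, as a function of $K$, $m$ and $n$.

\appendix
\section{Supplementary Proof for the Illustrations}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
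If $T\ge c$, then at least $(1-\alpha)B$ replicates are at most $T$. The pairs $(T,T_b)$ share one law, which does not depend on $B$ or the $B_k$. By Markov's inequality,
\[
\Pb(T\ge c)\le\frac{\Pb(T\ge T_1)}{1-\alpha}.
\]
It suffices to show that $\Pb(T\ge T_1)\to1/2$ as $K\to\infty$ with $n$ fixed. One then chooses $K_n\ge n$ so that this probability is at most $1/2+1/n$.

Write $K(T-T_1)=\sum_{k=1}^K\xi_k$, where $\xi_k$ is the observed cost minus the permuted cost at client $k$. The $\xi_k$ are independent. If $P^k\ne Q^k$, the data lie in $[0,2]$ and $|\xi_k|\le4$. If $P^k=Q^k=U[0,a]$, then $\xi_k$ has the law of $a^2\zeta$, where $\zeta$ is the same difference for $U[0,1]$. Clearly $|\zeta|\le1$, and $\Eb\zeta=0$ by exchangeability.

Moreover $\operatorname{Var}\zeta>0$. Indeed, with positive probability all the $\bx_i$ lie in $[0,1/3)$, all the $\by_j$ lie in $(2/3,1]$, and the permutation sends half of the $\bx_i$ to each group. The observed cost then exceeds $1/9$. The permuted cost is below $1/9$, as one sees by matching points within each of the two intervals.

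Let $\sigma_K^2$ be the variance of the sum of the $\xi_k$ over the clients with $P^k=Q^k$. In Model A, $\sigma_K$ has order $K^{1/2}$, each of these summands is bounded by $1$, and the remaining client contributes at most $4$ in absolute value. In Model B, $\sigma_K$ has order $K^{5/2}$, each of these summands is bounded by $K^2$, and the remaining clients contribute at most $4K$. In both models these bounds are $o(\sigma_K)$. By Lindeberg's central limit theorem, $K(T-T_1)/\sigma_K$ converges in law to a standard normal variable. Hence $\Pb(T\ge T_1)\to1/2$.
\end{proof}

\end{document}
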